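# A square-root law for coordination strategies with evolving thresholds in large populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-or-None strategies ($AoN_K$) cooperate after $K$ coordinated rounds. Adaptive coordination strategies ($ADCO$) also pardon isolated mistakes, which makes them far less sensitive to noise at a given $K$. We ask how much of this advantage survives when $K$ itself evolves. We study the two-player infinitely repeated prisoner's dilemma with error rate $\varepsilon\to0$, under imitation with rare mutations in populations of size at least $\varepsilon^{-2}$. All players share one finite monotone tolerance rule, and $K$ ranges over a sufficiently long interval $1,\dots,\bar K$. We prove that the long-run defection rate is of order $\sqrt\varepsilon$, however many mistakes the rule pardons. We determine the leading constant for every game and every such rule, apart from one exact tie. For Axelrod's payoffs the rate is asymptotic to $\sqrt{17\varepsilon/2}$ without tolerance, and to $\sqrt{2\varepsilon}$ with any amount of it. Selection uses up the benefit of tolerance by lengthening punishment, because tolerant players with neighbouring thresholds mistake each other for their own type. If only even thresholds are available, every tolerant rule attains the optimal order $\varepsilon$, while $AoN_K$ remains at order $\sqrt\varepsilon$.

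## Introduction

Repeated interaction can sustain cooperation [1], provided that players recover from their mistakes. Win-stay lose-shift does so by cooperating whenever both players last chose the same action [2]. Pinheiro et al. identified the corresponding rule for groups [3]. Hilbe et al. extended it to longer memories and showed that the resulting $AoN_K$ strategies are equilibria once $K$ is large enough [4].

Zhang, Wu and Wang examined the price of a large threshold [5]. Every error costs two $AoN_K$ players at least $K$ rounds of mutual defection. They therefore proposed $ADCO$, which overlooks one error after a period of undisturbed cooperation, and showed that it cooperates much more than $AoN_K$ with the same large $K$. They also let fifty $AoN_K$ strategies compete and found numerically that an intermediate threshold prevails. A similar numerical result was later reported for the related $CORE$ strategies [6]. In games with restarts, Russell et al. found that inefficiently long initial periods of defection have larger basins of attraction [7]. Other work has studied the evolution of memory length [8, 9] and the efficiency of evolutionarily stable strategies under infinitesimal noise [10]. To our knowledge, no earlier work determines how the selected threshold scales with noise, even for $AoN_K$.

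The two findings of [5] raise a question when they are put together. Tolerance is evaluated at a fixed threshold, yet the threshold is itself a product of selection. Tolerance makes long punishments cheap, so it may cause longer ones to evolve. How much cooperation does tolerance gain once the threshold has adapted to it?

Here we answer this question for small noise, large populations and rare mutations. We treat a class of tolerance rules that contains $AoN_K$, $ADCO$, and rules pardoning any fixed number of consecutive errors. When all thresholds compete, the gain is only a constant factor in the defection rate, and we compute it. Removing every second threshold turns it into a gain in order of magnitude.

## Results

**Model description.** Two players play an infinitely repeated prisoner's dilemma with $T>R>P>S$ and $T+S<2R$. Payoffs are long-run averages. Each intended action is independently reversed with probability $\varepsilon$. A round is *coordinated* if the two implemented actions agree. Put

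$$\eta=2\varepsilon(1-\varepsilon),\qquad q=1-\eta,\qquad g=\frac{T-P}{R-P}>1,\qquad l=\frac{P-S}{R-P}>0 .$$

A round is coordinated with probability $q$ if the intentions agree, and with probability $\eta$ if they differ.

**Tolerance rules.** A *tolerance rule* consists of an integer $n\ge0$ and a nondecreasing map $\varphi:\{0,\dots,n\}\to\{-1,\dots,n-1\}$ with $\varphi(h)<h$. A player with threshold $K\ge1$ keeps a counter in $\{0,\dots,K+n\}$.

- The player intends to cooperate exactly when the counter is at least $K$. At counter $K+h$, we say that the player has *trust* $h$.
- A coordinated round raises the counter by one, up to $K+n$.
- An uncoordinated round lowers trust $h$ to $\varphi(h)$ if $\varphi(h)\ge0$. In every other case it resets the counter to $0$.

The number of *pardons* $m$ is the number of consecutive uncoordinated rounds that a player with trust $n$ survives without a reset. If $m=1$, let $\tau\ge1$ be the number of levels $h\ge\varphi(n)$ with $\varphi(h)=-1$. This is the length of the probation that follows a pardon.

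The case $m=0$ is $AoN_K$. The $ADCO$ strategy with tolerance $t$ has $n=t$, $\varphi(t)=0$, and $\varphi=-1$ elsewhere, so that $m=1$ and $\tau=t$.

**Self-play at a fixed threshold.** Two identical players alternate between punishment and cooperation. Punishment lasts $w_K=(q^{-K}-1)/\eta$ rounds on average. Cooperation lasts $L=\Theta(\eta^{-m-1})$ rounds on average, independently of $K$. With

$$x_K=\frac{w_K}{L},\qquad p_K=\frac{x_K}{1+x_K},$$

the defection rate is $\varepsilon+(1-2\varepsilon)p_K$. For $AoN_K$ and $ADCO$ this agrees with [5]. At fixed $K$, each additional pardon reduces the time spent in punishment by a factor of order $\varepsilon$.

**Evolutionary dynamics of competing thresholds.** Fix the game and the tolerance rule. Let the thresholds $1,\dots,\bar K$ compete in a well-mixed population of size $M$, under the rare-mutation imitation process used in [5], with selection intensity $\beta$ (see Methods). We assume that

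$$M\ge\varepsilon^{-2},\qquad (m+1)\,\varepsilon^{-1}\ln(1/\varepsilon)\le\bar K\le M,\qquad \beta\ge\beta_0, \tag{1}$$

where $\beta_0>0$ is fixed. If $\mu_K$ is the stationary abundance of $K$, the long-run defection rate is

$$\mathcal D=\varepsilon+(1-2\varepsilon)\sum_K\mu_Kp_K .$$

Define $\xi=\max\{0,2-g\}/(4-g+l)$, which is less than $1/3$. For $m=1$, define

$$\sigma=\tau\,\frac{T-S}{R-P}>1,\qquad \sigma_c=\frac{11}2-3\sqrt2\approx1.257 .$$

**Theorem 1.** *Assume (1) and let $\varepsilon\to0$. For every prisoner's dilemma and every tolerance rule, $\mathcal D=\Theta(\sqrt\varepsilon)$. Unless $m=1$ and $\sigma=\sigma_c$,*

$$\mathcal D=(\gamma+o(1))\sqrt{2\varepsilon},\qquad
\gamma^2=\begin{cases}
\max\left\{\dfrac{2+3g+l}{2},\ \dfrac{2+4g+4l}{3}\right\}, & m=0,\\[2mm]
1, & m=1,\ \sigma>\sigma_c,\\
\sigma, & m=1,\ \sigma<\sigma_c,\\
(1+2\xi^2)^{-1}, & m\ge2 .
\end{cases}$$

*In the excluded case, all limit points of $\mathcal D/\sqrt{2\varepsilon}$ lie in $[1,\sqrt{\sigma_c}]$. In all cases, the stationary distribution concentrates on thresholds*

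$$K\sim\frac{\gamma}{\sqrt{2\varepsilon}}\quad(m=0),\qquad K\sim\Big(m-\frac12\Big)\frac{\ln(1/\varepsilon)}{2\varepsilon}\quad(m\ge1).$$

In particular, $\gamma>3/\sqrt{11}$ for every game and rule. For $ADCO$ with $t\ge2$, the rate is asymptotic to $\sqrt{2\varepsilon}$ whatever the payoffs. More tolerance can even do harm: if $T-S<\sigma_c(R-P)$, then $t=1$ produces more defection than $t=2$.

For Axelrod's payoffs $(T,R,P,S)=(5,3,1,0)$, we get $\gamma=\sqrt{17}/2$ for $AoN_K$ and $\gamma=1$ for every tolerant rule. At $\varepsilon=0.01$ the formula for $AoN_K$ gives $K\approx14.6$. This is close to the value $16$ found in [5], although the parameters used there do not satisfy (1).

The exponent has a simple explanation. Punishment serves as a handshake in the sense of Robson [11]: players of the same type finish it together, and others do not. A single error, however, lets thresholds $K$ and $K+1$ start cooperating, and tolerance then protects their cooperation as well as any other. A resident therefore loses a fraction of about $x_K$ of its own cooperation, and concedes a fraction of about $\eta/x_K$ to its neighbour. Both losses make invasion easier. Their sum is at least $2\sqrt\eta$, whatever the value of $L$.

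The constants require more than this comparison, since the evolutionary process is not reversible. For $AoN_K$, for example, the most likely transitions raise the threshold one unit at a time and then drop it in a single jump. The proofs in the Supplementary material account for all transitions.

**Evolutionary dynamics of separated thresholds.** The explanation above suggests that tolerance would be effective if confusing two types took at least two errors.

**Theorem 2.** *Assume (1), allow only the even thresholds up to $\bar K$, and let $\varepsilon\to0$. Then $\mathcal D=\Theta(\sqrt\varepsilon)$ if $m=0$, and $\mathcal D=\Theta(\varepsilon)$ if $m\ge1$.*

The order $\varepsilon$ is optimal, since errors alone cause that much defection.

## Discussion

Comparing strategies at equal thresholds can greatly overstate the long-run value of tolerance. At a fixed threshold, $m$ pardons reduce the time spent in punishment to order $\varepsilon^{m+1}$. Under the assumptions of Theorem 1, selection raises it to order $\sqrt\varepsilon$ for every $m$. Punishments become rarer and correspondingly longer.

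Theorem 2 locates the obstacle. An intolerant population is limited by its own errors. A tolerant population is limited by its inability to exclude nearly identical strategies. The value of tolerance therefore depends on which variants mutation can supply.

These results concern competition within one family of two-player strategies. The tolerance rule does not evolve, and strategies designed to exploit pardons are absent. The results also describe the stationary distribution, which a large population may take a very long time to reach. Smaller populations, larger groups and the joint evolution of thresholds and tolerance remain open.

## Methods

**Payoff calculation.** We replace the four one-round payoffs by their expectations given the intended actions. We then rescale so that intended mutual defection pays $0$ and intended mutual cooperation pays $1$. The other two payoffs become $g+O(\eta)$ and $-l+O(\eta)$. Rescaling multiplies $\beta$ by $R-P+O(\eta)$, so it remains bounded away from zero, and we keep its name. We write $\pi_{ij}$ for the rescaled payoff of threshold $i$ against threshold $j$.

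**Population dynamics.** Each individual receives its average payoff against the other $M-1$. A learner with payoff $\pi$ copies a role model with payoff $\tilde\pi$ with probability $[1+e^{-\beta(\tilde\pi-\pi)}]^{-1}$. Mutants are drawn uniformly from the available thresholds. In the rare-mutation limit [12], the resident threshold is a Markov chain whose transition probabilities are proportional to the fixation probabilities [13]

$$\rho_{ij}=\left[\sum_{k=0}^{M-1}\exp\Big(\beta\sum_{r=1}^k\big(\pi_{\rm res}(r)-\pi_{\rm mut}(r)\big)\Big)\right]^{-1}. \tag{2}$$

Here $i$ is the resident, $j$ is the mutant, and $r$ is the number of mutants. The abundance $\mu$ is the stationary distribution of this chain.

# Supplementary material

Section 1 derives the payoffs, and Section 2 relates them to abundances. Section 3 proves Theorem 2. Sections 4 and 5 prove Theorem 1.

Throughout, (1) holds and $\varepsilon$ is sufficiently small. Implied constants may depend on the game, the rule and $\beta_0$. Estimates are uniform over the thresholds in the stated ranges. We write

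$$U=3g+l,\qquad V=g+3l,\qquad z_K=x_K/\sqrt\eta .$$

Since $w_{K+1}=(w_K+1)/q$, we have

$$1\le w_K\le3^K,\qquad w_{K+1}\le3w_K,\qquad w_K-w_{K-1}=1+\eta w_K. \tag{S1}$$

## 1 Payoffs for arbitrary thresholds and tolerance rules

We use the counter description of [5], which treats self-play of $AoN_K$ and $ADCO$ and play between different $AoN_K$ strategies.

**Proposition 1.** *[Equal thresholds] We have $\pi_{KK}=1-p_K$ and $L=\Theta(\eta^{-m-1})$. If $m=0$, then $L=1/\eta$. If $m=1$, then $L=(1+O(\eta))/(\tau\eta^2)$.*

*Proof.* After $m+1$ consecutive uncoordinated rounds both counters are $0$, and they agree from then on. Punishment ends after $K$ consecutive coordinated rounds, which takes $w_K$ rounds on average. The renewal-reward theorem gives $\pi_{KK}=L/(w_K+L)$. For $m=0$, clearly $L=1/\eta$.

Let $m\ge1$, and let $L_n$ be the mean time to a reset from trust $n$. Monotonicity of $\varphi$ gives $L\le L_n$. Also $L\ge q^nL_n$, since $n$ coordinated rounds produce full trust.

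Full trust lasts $1/\eta$ rounds on average. It is followed by an excursion of mean length $O(1)$, which ends either in full trust or, with some probability $f$, in a reset. Hence $L_n=(1/\eta+O(1))/f$.

By monotonicity, a reset during the excursion requires at least $m$ further uncoordinated rounds, each within $n$ rounds of the previous one. Having $m$ of them immediately is sufficient. Thus $\eta^m\le f\le(n\eta)^m$. If $m=1$, a single further uncoordinated round causes a reset exactly when it falls in the first $\tau$ rounds, so $f=\tau\eta+O(\eta^2)$. ∎

**Proposition 2.** *[Different thresholds] Let $i<j$, $d=j-i$ and $Z_{ij}=w_i+1+\eta^dL$. Then*

$$\pi_{ji}=\frac{\eta^dL+g+O(\eta)}{Z_{ij}},\qquad \pi_{ij}=\frac{\eta^dL-l+O(\eta)}{Z_{ij}}. \tag{S2}$$

*Proof.* Start with both counters at $0$. Player $j$ begins to cooperate only after $j$ consecutive coordinated rounds, and player $i$ is then already cooperating. By monotonicity, $i$ has at least as much trust as $j$ for as long as $j$ cooperates. So whenever $i$ is reset, both counters are $0$. End a cycle when a cooperative phase of $i$ ends.

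A cycle begins with $w_i$ rounds, on average, in which both players intend to defect. Call a round *split* if only $i$ intends to cooperate. Let $X$ be the expected number of split rounds in a cycle, and $Y$ the expected number of rounds in which both intend to cooperate.

The first round of $i$'s cooperative phase is split. It ends the cycle unless it is coordinated, which has probability $\eta$. From any split round, the cycle ends within $m+1$ rounds with probability at least $q^{m+1}$. Hence $X=1+O(\eta)$.

Each cooperative phase of $j$ has mean length $L$, because $i$ cooperates throughout it. One such phase starts if the first $d$ rounds of $i$'s cooperative phase are all coordinated, which has probability $\eta^d$. Any other requires $j$ consecutive coordinated split rounds, beginning at a split round other than the first. The expected number of these is at most $(X-1)\eta^j$. Therefore $Y=\eta^dL(1+O(\eta^{i+1}))$.

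By the renewal-reward theorem,

$$1-\pi_{ji}=\frac{w_i+(1-g+O(\eta))X}{w_i+X+Y}.$$

The denominator equals $Z_{ij}\big(1+O(\eta/Z_{ij})+O(\eta^{i+1})\big)$. Since $w_i\le Z_{ij}$ and $w_i\eta^{i+1}=O(\eta)$, the fraction equals $(w_i+1-g+O(\eta))/Z_{ij}$. Replacing $g$ by $-l$ gives $\pi_{ij}$. ∎

By (S1), the term shared by the two payoffs satisfies

$$\frac{\eta^dL}{Z_{ij}}\le\frac{\eta^d}{x_i}\le\frac{(3\eta)^d}{x_j}. \tag{S3}$$

## 2 Invasion barriers and abundances

Describing large-population imitation by the exponents of fixation probabilities follows Fudenberg and Imhof [14]. For resident $i$ and mutant $j\ne i$, put $a=\pi_{ii}-\pi_{ji}$ and $b=\pi_{jj}-\pi_{ij}$. Define the *barrier*

$$c_{ij}=c(a,b)=\max_{0\le y\le1}\Big[a\Big(y-\frac{y^2}2\Big)-b\,\frac{y^2}2\Big]. \tag{S4}$$

The function $c$ is nonnegative, Lipschitz, nondecreasing in $a$ and nonincreasing in $b$. It satisfies $c(a,a)=\max\{a,0\}/4$. Taking $y=1/2$ gives $8c\ge3a-b$. For $a,b>0$,

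$$c=\frac{a^2}{2(a+b)},\qquad\text{equivalently}\qquad 8c=3a-b+\frac{(a-b)^2}{a+b}. \tag{S5}$$

For $i<j$, Proposition 2 therefore gives

$$\begin{aligned}
8c_{ij}&\ge2-3p_i+p_j-\frac{2\eta^dL+U+O(\eta)}{Z_{ij}},\\
8c_{ji}&\ge2-3p_j+p_i-\frac{2\eta^dL-V+O(\eta)}{Z_{ij}}.
\end{aligned} \tag{S6}$$

When $a,b>0$, the gap in each inequality is the last term of (S5).

Set

$$e_i=\min_{j\ne i}c_{ij},\qquad W_i=-\frac{\ln\mu_i}{\beta M}\ge0,\qquad \theta=\eta^2\ln(1/\eta),\qquad N=\eta^{-1}\ln(1/\eta).$$

There are $O(N)$ thresholds with $x_K\le1$, and $N\theta=o(\sqrt\eta)$.

Call $K$ *abundant* if $W_K\le\eta$. Since $M\eta\ge\sqrt M$, all other thresholds together have mass at most $Me^{-\beta\sqrt M}=o(\varepsilon^2)$. It therefore suffices to locate the abundant thresholds.

The next proposition uses standard ideas from the theory of stochastic stability [15]. Subtracting the cheapest exit along a path, as in part (a), is the idea behind Ellison's modified coradius [16].

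**Proposition 3.** *[Balance] For $i\ne j$,*

$$W_j+e_j\le W_i+c_{ij}+O(\theta). \tag{S7}$$

*(a) For any path of $O(N)$ transitions from $K$ to $K'$,*

$$W_{K'}+e_{K'}\le W_K+e_K+\sum_{i\to j}(c_{ij}-e_i)+o(\sqrt\eta).$$

*(b) List the thresholds in any order $\prec$. Let $B$ be a nonempty initial segment, let $\Phi$ be nondecreasing along the list, and let $K$ have position $O(N)$. Suppose that each $i\preceq K$ has a number $u_i$ with the following properties.*

1. *If $i\notin B$, then $c_{ij}\le u_i+O(\theta)$ for some $j\prec i$.*
2. *For every $j\succ i$, we have $c_{ij}-u_i\ge\Phi_j-\Phi_i-O(\theta)$.*

*Then*

$$W_K+u_K-\Phi_K\ge\min_{i\in B}(W_i+u_i-\Phi_i)-o(\sqrt\eta).$$

*Proof.* In (2), the payoff difference is $a(1-r/M)-br/M+O(1/M)$. Comparing the sum with its largest term gives

$$-\frac{\ln\rho_{ij}}{\beta M}=c_{ij}+O\Big(\frac{\ln M}M\Big)=c_{ij}+O(\theta).$$

The stationary flows into and out of a nonempty proper set $A$ are equal, and each is a sum of at most $M^2$ terms. Hence

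$$\min_{i\in A,\ j\notin A}(W_i+c_{ij})=\min_{i\in A,\ j\notin A}(W_j+c_{ji})+O(\theta).$$

Taking $A$ to be a single threshold gives (S7). Summing (S7) along a path gives (a).

For (b), let $k\preceq K$ lie outside $B$, and take $A=\{i:i\prec k\}$. By property 1 and the balance of flows, there are $i\prec k\preceq j$ with $W_i+c_{ij}\le W_k+u_k+O(\theta)$. By property 2 and $\Phi_j\ge\Phi_k$,

$$W_i+u_i-\Phi_i\le W_k+u_k-\Phi_k+O(\theta).$$

Starting at $K$ and repeating this step, we reach $B$ in $O(N)$ steps. ∎

## 3 The order of the selected threshold

**Proposition 4.** *[Localization] Let $\zeta=\eta$ if $m\ge1$ and only even thresholds are available. Otherwise let $\zeta=\sqrt\eta$. Every abundant $K$ satisfies $p_K=O(\zeta)$. If $m\le1$ and $\zeta=\sqrt\eta$, it also satisfies $w_K=\Omega(\eta^{-1/2})$.*

*Proof.* Let $k$ be the smallest available threshold with $x_k\ge\zeta$. It exists by (1), and $x_k\le9\zeta$ by (S1). Since $L=\Omega(\zeta^{-2})$, we have $1/w_k=O(\zeta)$. By (S3), the shared term is $O(\zeta)$ for every pair containing $k$; when $\zeta=\eta$, this uses $d\ge2$. Thus (S6) gives $e_k\ge1/4-O(\zeta)$. By (S7), every abundant $K\ne k$ satisfies

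$$c_{Kk}\ge\tfrac14-O(\zeta). \tag{S8}$$

If $K>k$, then $a=1-p_K+O(\zeta)$ and $b=1+O(\zeta)$. So $c_{Kk}\le(1-p_K)/4+O(\zeta)$, and (S8) gives $p_K=O(\zeta)$. For $K\le k$ this bound is immediate.

The second claim is immediate for $K\ge k-1$. For $K\le k-2$, (S2) and $g>1$ give $a\le1-1/Z_{Kk}$ and $b\ge a-O(\zeta)$. Hence $c_{Kk}\le1/4-1/(4Z_{Kk})+O(\zeta)$, and (S8) gives $Z_{Kk}=\Omega(1/\zeta)$. Finally, $Z_{Kk}=w_K+O(1)$ when $m\le1$. ∎

*Proof of Theorem 2.* The upper bounds follow from $p_K=O(\zeta)$. We always have $\mathcal D\ge\varepsilon$. For $m=0$, abundant thresholds satisfy $x_K=\eta w_K=\Omega(\sqrt\eta)$. ∎

From now on all thresholds are available. A transition is a *step* if it changes the threshold by one, and a *jump* otherwise. We use the scaled quantities

$$\hat c_{ij}=\frac{8c_{ij}-2}{\sqrt\eta},\qquad \hat e_i=\frac{8e_i-2}{\sqrt\eta},\qquad F_i=\frac{8W_i}{\sqrt\eta}+\hat e_i .$$

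The *excess* of a transition is $\hat c_{ij}-\hat e_i\ge0$. By Proposition 3(a), the increase of $F$ along a path of length $O(N)$ is at most the total excess plus $o(1)$. Let $\chi=1$ if $m=0$, and $\chi=0$ otherwise.

**Proposition 5.** *[Barriers at the critical scale] Let $z=z_K$ stay in a compact subset of $(0,\infty)$. Up to errors $o(1)$,*

$$\begin{aligned}
\hat c_{K,K+1}&=-2z-(2+\chi U)/z,\\
\hat c_{K,K-1}&=-2z-(2-\chi V)/z,\\
\hat c_{Kj}&\ge-3z+p_j/\sqrt\eta-\chi U/z &&(j\ge K+2),\\
\hat c_{Kj}&\ge-3z+z_j+V/(\sqrt\eta\,Z_{jK}) &&(j\le K-2).
\end{aligned}$$

*The last line is an equality if $w_j=\Omega(\eta^{-1/2})$. Consequently $\hat e_K=-E(z)+o(1)$, where*

$$E(z)=\max\big\{2z+(2+\chi U)/z,\ \ 3z-2\chi\sqrt V\big\}.$$

*Proof.* We substitute into (S6). The quantities $p_{K-1}$, $p_K$ and $p_{K+1}$ all equal $(z+o(1))\sqrt\eta$. For either step, $\eta L/Z=(1/z+o(1))\sqrt\eta$ and $1/Z=(\chi/z+o(1))\sqrt\eta$. The latter estimate also holds for upward jumps. For all jumps, the shared term is $O(\eta^{3/2})$ by (S3). Wherever equality is claimed, $a$ and $b$ are $1+O(\sqrt\eta)$, so the gap in (S5) is $O(\eta)$.

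The step up gives the first term of $E$. Neither the step down nor an upward jump improves on it by more than $o(1)$.

If $m=0$, then $\sqrt\eta\,Z_{jK}=z_j+O(\sqrt\eta)$, and $y+V/y$ has its minimum $2\sqrt V$ at $y=\sqrt V$. This landing point lies below $z$ whenever the second term of $E$ attains the maximum. If $m\ge1$, the jump to the first $j$ with $w_j\ge1/\eta$ attains $-3z+o(1)$. ∎

The two terms of $E$ cross at a single point $z_1$, and the first is larger below it. For $m=0$, $z_1=\sqrt V+\sqrt{2+U+V}$. For $m\ge1$, $z_1=\sqrt2$.

## 4 Competition under rules with at most one pardon

For $m=0$, Proposition 5 shows that the step up is exactly the cheapest exit on compact subsets of $(0,z_1)$. For $m=1$, the two steps agree to that accuracy, and a finer estimate is needed. Put

$$z_r=\sqrt{2\sigma-1},\qquad \Gamma(z)=2z+2z_r^2/z .$$

**Proposition 6.** *[Neighbouring thresholds] Let $m=1$.*

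*(a) If $w_K=\Omega(\eta^{-1/2})$ and $z_K\le1$, the cheapest exit from $K$ is the step up.*

*(b) For $z_K$ in a compact subset of $(0,\infty)$,*

$$\hat c_{K,K+1}-\hat c_{K,K-1}=\big(\Gamma'(z_K)+o(1)\big)(z_{K+1}-z_K).$$

*(c) For abundant $K$, the value $z_K$ is bounded away from zero.*

*Proof.* Suppose $w=w_K=\Omega(\eta^{-1/2})$ and $z=z_K=O(1)$. Write $Z=Z_{K,K+1}$ and $\Delta=1+\eta w$. Then $Z_{K-1,K}=Z-\Delta\sim Z$. Proposition 1 gives

$$\frac{\eta L}Z\sim\frac1{1+\tau\eta w}\sim\frac{\eta}{x_K+\eta},\qquad |p_{K\pm1}-p_K|\sim\frac\Delta L,\qquad \frac{Z\Delta}L=\frac{z^2}\tau+o(1).$$

For both steps, $a\sim b\sim w/Z$ and $a-b=O(1/Z)$. The gap in (S5) is therefore $O(1/(wZ))=o(1/Z)$, and

$$\begin{aligned}
8c_{K,K+1}&=2-3p_K+p_{K+1}-\frac{2\eta L+U+o(1)}Z,\\
8c_{K,K-1}&=2-3p_K+p_{K-1}-\frac{2\eta L-V+o(1)}{Z-\Delta}.
\end{aligned}\tag{S9}$$

Subtracting, and using $U+V=4(g+l)$, we get

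$$8Z(c_{K,K-1}-c_{K,K+1})=4(g+l)-\frac{2(1+\eta w)}{1+\tau\eta w}-\frac{2z^2}\tau+o(1). \tag{S10}$$

(a) For $z\le1$, the right side of (S10) is at least $4(g+l-1)-o(1)>0$. For every jump, (S3) bounds the shared term by $O(1/w)$, and $1/w=o(\eta L/Z)$. By (S6) and (S9), every jump therefore satisfies

$$8(c_{Kj}-c_{K,K+1})\ge(2-o(1))\frac{\eta}{x_K+\eta}-(1+o(1))x_K .$$

This is positive because $x_K\le\sqrt\eta$.

(b) Here $\eta w\to\infty$, so the right side of (S10) is $2(z_r^2-z^2)/\tau+o(1)$. The claim follows from $Z\sim z\eta^{-3/2}/\tau$ and $z_{K+1}-z_K\sim\eta z$.

(c) Let $K$ be abundant with $z_K\le1$. By Proposition 4 and part (a), a path of zero excess leads from $K$ to the first threshold $k$ with $z_k>1$. Hence $c_{K,K+1}=e_K\ge e_k-o(\sqrt\eta)=1/4-O(\sqrt\eta)$. By (S9), $\eta/(x_K+\eta)=O(\sqrt\eta)$. ∎

Define

$$\psi(z)=\begin{cases}
z+V/z-2\sqrt V, & m=0,\ z\le\sqrt V,\\
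\min\{\Gamma(z),\Gamma(\sqrt2)\}-\Gamma(z_r), & m=1,\ \sigma<3/2,\\
0, & \text{in the other cases with } m\le1 .
\end{cases}$$

**Proposition 7.** *[At most one pardon] Let $m\le1$. For abundant $K$, the values $z_K$ stay in a compact subset of $(0,\infty)$, and each of their limit points minimizes $\psi+E$.*

*Proof.* Compactness follows from Propositions 4 and 6(c). In each case we choose a reference threshold $K_0$ and prove two estimates for sequences of thresholds with $z_K\to z\in(0,\infty)$:

$$F_K\le F_{K_0}+\psi(z)+o(1)\quad\text{if }z<z_1, \tag{S11}$$

$$F_K\ge F_{K_0}+\psi(z)-o(1). \tag{S12}$$

Below, $\delta>0$ is small and fixed, and is sent to zero after $\varepsilon$. Every path used has length $O(N)$. We apply Proposition 3(b) with $u_i=e_i$ and $\Phi=\sqrt\eta\,\hat\Phi/8$. Property 2 then needs checking only when $\hat\Phi_j>\hat\Phi_i$.

*Case $m=0$.* Choose $z_{K_0}\to\sqrt V$. From any threshold in a compact range, step up to $z_1-\delta$ if it lies below that point, and then jump to $K_0$. The total excess is $O(\delta)+o(1)$. Hence $F_K\ge F_{K_0}-o(1)$, uniformly on compact ranges.

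From $K_0$, we reach any $z\in(\sqrt V,z_1)$ by steps of zero excess. We reach any $z\le\sqrt V$ by stepping up to $z_1-\delta$ and then jumping, with excess $\psi(z)+O(\delta)+o(1)$. This proves (S11).

For (S12), put $\Lambda=\psi(z)+1$ and

$$\hat\Phi_j=\min\big\{\Lambda,\ (\psi(z_j)-\delta)_++(z_j-z_1-1)_+\big\}.$$

List the thresholds by increasing $\hat\Phi$, and let $B=\{\hat\Phi=0\}$. The set $B$ and all $i\preceq K$ lie in a compact range.

For $i\preceq K$ outside $B$, the cheapest exit is the step up if $z_i<\sqrt V$, and a jump to $\sqrt V+o(1)$ if $z_i>z_1+1$. Both lower $\hat\Phi$, so property 1 holds. For property 2, apply Proposition 5 to the three kinds of transition that can raise $\hat\Phi$.

- A step raises $\hat\Phi$ by $o(1)$. It is either a step down, or a step up from $z_i\ge z_1+1-o(1)$. Its excess is thus bounded away from zero.
- A downward jump that raises $\hat\Phi$ lands below $\sqrt V$. Its excess is at least $\min\{\psi(z_j),\Lambda+1\}-o(1)\ge\hat\Phi_j$.
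- An upward jump that raises $\hat\Phi$ lands above $z_1+1$. It raises $\hat\Phi$ by at most $\min\{z_j,z_1+1+\Lambda\}-z_i$. Its excess is at least $p_j/\sqrt\eta-z_i+2/z_i-o(1)$, which is larger.

Proposition 3(b) now gives $F_K\ge F_{K_0}+\psi(z)-\delta-o(1)$.

*Case $m=1$, $\sigma\ge3/2$.* Choose $z_{K_0}\to1$, and let $k_*$ be the first threshold with $w_{k_*}\ge1/\eta$. Since $z_r\ge\sqrt2$, Propositions 5 and 6 show that the step up is cheapest from $k_*$ all the way to $z=\sqrt2-\delta$. From any bounded $z\ge\sqrt2-\delta$, the jump to $k_*$ has excess $O(\delta)+o(1)$. So any threshold in a compact range leads to any $z<\sqrt2$ with total excess $O(\delta)+o(1)$. This proves both estimates.

*Case $m=1$, $\sigma<3/2$.* Choose $z_{K_0}\to z_r<\sqrt2$, and define $k_*$ as before. On compact subsets of $(0,\sqrt2)$, the cheapest exit is a step. By Proposition 6(b), a monotone run of steps towards $z_r$ has total excess $o(1)$. A run away from $z_r$ has total excess equal to the increase in $\Gamma$, up to $o(1)$.

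Every threshold in a compact range thus leads to $K_0$ with excess $o(1)$. For $z<\sqrt2$ we use steps. For $z\ge\sqrt2$ we jump to $k_*$ and step up. In particular, $F_K\ge F_{K_0}-o(1)$ uniformly on compact ranges.

From $K_0$, steps reach any $z<\sqrt2$ with excess $\Gamma(z)-\Gamma(z_r)+o(1)$. We can also step to $\sqrt2-\delta$, jump to $k_*$, and step up to any $z\le z_r$. This route has excess $\Gamma(\sqrt2)-\Gamma(z_r)+O(\delta)+o(1)$. Together the two routes prove (S11).

For (S12), list the thresholds by increasing $\Gamma(z_j)$, and put

$$\hat\Phi_j=(1-\delta)\min\big\{(\Gamma(z_j)-\Gamma(z_r)-\delta)_+,\ \ \Gamma(\sqrt2)-\Gamma(z_r)-2\delta\big\},\qquad B=\{\hat\Phi=0\}.$$

Consider thresholds $i$ with $\Gamma(z_i)\le\Gamma(\sqrt2)-\delta$. They lie in a compact subset of $(0,\sqrt2)$. Outside $B$, $|\Gamma'|$ is bounded away from zero. Proposition 6(b) therefore gives property 1, and also property 2 for steps.

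By Proposition 5, any jump from $i$ has excess at least $2/z_i-z_i-o(1)$. The function $\Gamma(y)+2/y-y=y+4\sigma/y$ decreases on $(0,\sqrt2]$. So this excess is at least $\Gamma(\sqrt2)-\Gamma(z_i)-o(1)$. On the other hand, $\hat\Phi_j-\hat\Phi_i\le\Gamma(\sqrt2)-\Gamma(z_i)-\delta$. Hence property 2 holds for jumps too.

Proposition 3(b) gives (S12), up to $O(\delta)$, for all these thresholds. For any other $K$, the path to $K_0$ described above enters this set by a step, at some $k$ with $\Gamma(z_k)=\Gamma(\sqrt2)-\delta-o(1)$. Since $F_K\ge F_k-o(1)$, (S12) holds for $K$ as well.

*Conclusion.* If $K$ is abundant, then $F_K=-E(z)+o(1)$. If $z_j\to y<z_1$, then $F_j\ge-E(y)-o(1)$ because $W_j\ge0$. Combining (S12) for $K$ with (S11) for $j$ gives $\psi(z)+E(z)\le\psi(y)+E(y)$. Since $\psi+E$ is continuous and increases on $[z_1,\infty)$, the point $z$ is a global minimizer. ∎

*Proof of Theorem 1 for $m\le1$.* Let $m=0$. The function $\psi+E$ is convex. It equals $3z+(2+U+V)/z-2\sqrt V$ on $(0,\sqrt V]$, and $2z+(2+U)/z$ on $[\sqrt V,z_1]$. Its unique minimizer has $z^2=(2+U)/2$ if $2+U\ge2V$, and $z^2=(2+U+V)/3$ otherwise. In both cases $z^2$ is the larger of the two numbers, as claimed.

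Let $m=1$. If $\sigma\ge3/2$, the unique minimizer is $z=1$. If $\sigma<3/2$, we compare two minima. The minimum of $\Gamma+E$ is $8\sqrt\sigma$, attained only at $z=\sqrt\sigma$. The minimum of $\Gamma(\sqrt2)+E$ is $4+\sqrt2+2\sqrt2\,\sigma$, attained only at $z=1$. For $1<\sigma<3/2$, the first is smaller exactly when $\sqrt\sigma<3/\sqrt2-1$, that is, when $\sigma<\sigma_c$. They are equal only at $\sigma_c$.

Finally, abundant thresholds have $p_K\sim z_K\sqrt{2\varepsilon}$, which gives $\mathcal D$. The identity $q^{-K}=1+z_K\eta^{3/2}L$ gives the asymptotics of $K$. ∎

## 5 Competition under rules with at least two pardons

When $m\ge2$, the threshold can descend to $K=1$ with negligible total excess. The constant is then determined by direct jumps from $K=1$ to the critical scale.

**Proposition 8.** *[At least two pardons] Let $m\ge2$. Then abundant thresholds satisfy $z_K\to\gamma=(1+2\xi^2)^{-1/2}$.*

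*Proof.* Let $c_*=c(1-g/2,\,1+l/2)$. For these arguments the maximum in (S4) is attained at $y=\xi$. Thus $c_*=\xi(1-g/2)/2<1/12$, and $c_*=0$ exactly when $\xi=0$. For a sufficiently large constant $C$, define

$$\alpha_i=\frac{x_i}{4(x_i+\eta/q)},\qquad u_i=\alpha_i-\frac{p_i}4\ge0,\qquad \lambda_i=c_*+\frac{\xi^2p_i}2-C\eta,\qquad \Phi_i=\min\{\alpha_i,\lambda_i\}.$$

Then $\Phi$ is nondecreasing and $\lambda_i<1/7$. Also $4\alpha_{i+1}=(w_i+1)/Z_{i,i+1}$, and $1/Z_{i,i+1}=O(\eta^2)$ because $m\ge2$. We apply Proposition 3(b) with the natural order and $B=\{1\}$.

*Property 1.* For the step from $i$ to $i-1$, (S2) gives $a=4u_i+O(\eta^2)$ and $b\ge a-O(\eta^2)$. Hence $c_{i,i-1}\le u_i+O(\eta^2)$.

*Property 2.* Let $j=i+d>i$. The first line of (S6) can be written as

$$8c_{ij}+2p_i\ge p_j-p_i+\frac{2w_i+2-U+O(\eta)}{Z_{ij}}. \tag{S13}$$

If $w_i\ge U$, the numerator is positive. Since $Z_{ij}\le Z_{i,i+1}$, we then have

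$$c_{ij}+\frac{p_i}4\ge\alpha_{i+1}+\frac{p_j-p_i}8-O(\eta^2). \tag{S14}$$

Suppose first that $\Phi_i=\lambda_i$. Then $\Phi_j-\Phi_i\le\xi^2(p_j-p_i)/2\le(p_j-p_i)/8$. If $w_i\ge U$, property 2 follows from (S14). If $w_i<U$, then $\lambda_i\le\alpha_i=O(\eta^2)$, which forces $c_*=\xi=0$. Property 2 then follows from $c_{ij}\ge0$ and $u_i=O(\eta^2)$.

Suppose next that $\Phi_i=\alpha_i$. Then $\alpha_i<1/7$, so $p_i=O(\eta)$, with a constant independent of $C$. We must show that $c_{ij}+p_i/4\ge\Phi_j-O(\eta^2)$. There are four cases.

- If $d\ge m+2$, then $\eta^dL=O(\eta)$ and $Z_{ij}\ge2$. So $a\ge1-g/2-O(\eta)$ and $b\le1+l/2-p_j+O(\eta)$. Taking $y=\xi$ in (S4) gives $c_{ij}\ge\lambda_j$, provided $C$ is large enough.
- If $d\le m+1$ and $w_i<U$, then $\alpha_j=O(\eta^2)$ by (S1), and $c_{ij}\ge0$ suffices.
- If $d=1$ and $w_i\ge U$, the claim follows from (S14).
- If $2\le d\le m+1$ and $w_i\ge U$, put $w'=w_i-U/2\ge w_i/2$. Since $\eta^2L\to\infty$, the fraction in (S13) is at least
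$$\frac{2w'}{w'+2\eta^2L}\ge\frac{2x_i}{x_i+4\eta^2}\ge\frac{2x_j}{x_j+4\cdot3^{m+1}\eta^2}\ge8\alpha_j .$$

This proves property 2.

Let $K$ be abundant. By Proposition 4, $z_K=O(1)$, so $K=O(N)$. Since $u_1-\Phi_1\ge-p_1/4=-o(\sqrt\eta)$, Proposition 3(b) gives

$$\Phi_K-u_K\le-W_1+o(\sqrt\eta). \tag{S15}$$

Now choose $k$ with $z_k\to\gamma$. Since $Z_{1k}=2+O(\eta)$,

$$c_{1k}=c(1-g/2,\ 1+l/2-p_k)+O(\eta)=c_*+\frac{\xi^2p_k}2+O(\eta).$$

For $g<2$, the second equality follows by expanding (S5). For $g\ge2$, both main terms vanish.

As $\gamma\le1<z_1$, Proposition 5 gives $e_k=1/4-\sqrt\eta\,(\gamma+1/\gamma)/4+o(\sqrt\eta)$. Put $G(z)=(1+2\xi^2)z+1/z$. By (S7) and $W_k\ge0$,

$$-W_1\le c_{1k}-e_k+O(\theta)=c_*-\frac14+\frac{\sqrt\eta}4\,G(\gamma)+o(\sqrt\eta). \tag{S16}$$

The right side is negative and bounded away from zero. Since $\alpha_K\ge u_K$, (S15) forces $\Phi_K=\lambda_K$. Substituting into (S15) and (S16), and dividing by $\sqrt\eta/4$, we obtain

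$$(1+2\xi^2)z_K+\frac1{qz_K+\sqrt\eta}\le G(\gamma)+o(1).$$

Hence $z_K$ is bounded away from zero and $G(z_K)\le G(\gamma)+o(1)$. The unique minimizer of $G$ is $\gamma$, so $z_K\to\gamma$. ∎

The defection rate and the threshold follow, as in Section 4, from $p_K\sim z_K\sqrt{2\varepsilon}$ and $q^{-K}=1+z_K\eta^{3/2}L$. This completes the proof of Theorem 1.
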